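# Focusing on Sets of Witnesses: Exact Refinement Subtyping under Control and Nondeterminism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Focused refinement type systems commit to one witness for each existential index and to one side of each union. We determine exactly what this commitment loses, in a calculus with first-class continuations, nondeterministic choice, recursion and higher-order store. A subset construction on types, *saturation*, replaces single witnesses by nonempty sets of witnesses. At saturated types the ordinary rules remain sound. When each value has finitely many possible witnesses, they are also complete: a store-free program is typable, with unrestricted intermediate types, if and only if no well-typed environment can make it fail. Arbitrary index quantifiers reduce to this case by compactness.

For types with boundedly many witnesses, we deduce that safe substitutability is generated by the usual subtyping rules and one new law, an effect-safe form of distributivity. We also locate the limit of the value-determined approach to refinement typing. Over an index domain with decidable quantifier-free validity, all of whose sorts are available at run time, safe substitutability is decidable if and only if the indexes that values do not determine range over finite sorts. The undecidability needs only equality and no recursive types.

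## 1 Introduction

A sound type checker makes a promise about the programs it accepts. About the programs it rejects, it usually promises nothing.

Let $\mathsf{Pos}$ and $\mathsf{Even}$ be refinements of the integers, and let $\mathsf{PE}$ be their intersection. Suppose a client has been checked against the interface
$$(\mathsf{Pos}\to\mathsf{Pos})\ \cup\ (\mathsf{Even}\to\mathsf{Even}),$$
and we hand it a function $g:\mathsf{PE}\to\mathsf{PE}$ that fails on all other arguments. The function has neither type in the union, so a conventional checker rejects the program. Yet nothing can go wrong. The client does not know which side it has received, so its first argument must be positive and even. The result is positive and even, so the client learns nothing, and the same holds at every later call.

If we only knew that $g:\mathsf{PE}\to(\mathsf{Pos}\cup\mathsf{Even})$, the rejection would be right. A client that sees $g(2)=1$ can rule out the second side and call $g(1)$. Which rejections are right in general?

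The question has accompanied refinement types since they first met effects. Davies and Pfenning [2000] found that references make the distributivity law
$$(A\to B)\wedge(A\to C)\ \le\ A\to(B\wedge C)$$
unsound, and removed it. Zeilberger [2009a, 2009b] derived such restrictions from focusing. He also distinguished the subtypings that the focused rules prove from those that no well-typed program can refute.

The index quantifiers of Dependent ML (DML) [Xi and Pfenning 1999] are infinite unions and intersections, so they raise the same question. Economou, Krishnaswami and Dunfield [2023] use focusing to bring DML closer to liquid types [Rondon et al. 2008]. They obtain quantifier-free SMT constraints by requiring every quantified index to be *value-determined*. We call any other index a *ghost*. Their algorithm is complete for their rules. This leaves open whether focused rules are complete for the behavior of programs, and whether ghosts must be given up.

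We answer both questions for a language with first-class continuations and nondeterminism.

**Contributions.**

- We define the *saturation* $T^\sharp$ of a type $T$. Checking a program at saturated types protects it against all environments checked at the original types, including environments with higher-order store (Theorem 4.2).
- We prove the converse for store-free programs, which may be recursive, over types with finitely many witnesses per value. Every rejected program has a finite, well-typed environment that makes it fail. A compactness argument extends the characterization to arbitrary ghosts (Theorem 5.3). Intermediate types in derivations are unrestricted.
- For types with boundedly many witnesses, we show that one law completes the usual subtyping rules (Theorem 5.6). These types include finite intersections and unions of value-determined types.
- We show that value-determined types are already saturated, and that conjunctive abstract refinements are saturations of first-order ghosts (Proposition 5.7).
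- Over an index domain with decidable quantifier-free validity, we decide safe substitutability by one SMT query when ghosts have finite sorts (Theorem 7.2). Ghosts of any infinite run-time sort make it undecidable (Theorem 7.3).

The appendix contains the proofs.

## 2 Overview

**Sets of witnesses.** To check a value against $\exists a.\,P(a)$, a focused system picks one $a$. We pick a nonempty set of witnesses and impose all their constraints on *both* parties. The value must meet every guarantee, and it may rely on the client meeting every precondition. This is sound because the client was checked once for each witness, and those derivations can be merged.

It is complete because a client can learn about a ghost only by eliminating candidates. If no set of witnesses works, the client can eliminate them one at a time until it is entitled to fail.

**Distributivity, repaired.** Imposing two types on both parties gives their *joint* $A\sqcap B$. At first-order types the joint is intersection. At function types it conjoins the constraints on both sides of the arrow:
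$$(A_1\to B_1)\sqcap(A_2\to B_2)=(A_1\sqcap A_2)\to(B_1\sqcap B_2).$$
Write $\sqsubseteq$ for safe substitutability. The missing law is
$$A\sqcap B\ \sqsubseteq\ A\cup B.$$
It justifies our opening example. Used under a negation, it gives
$$(A_1\to B_1)\wedge(A_2\to B_2)\ \sqsubseteq\ (A_1\sqcap A_2)\to(B_1\sqcap B_2).$$
To see how this avoids the problem with references, represent $\mathsf{Ref}\,A$ by $(1\to A)\times(A\to 1)$. An allocator of type $(1\to\mathsf{Ref}\,\mathsf{Nat})\wedge(1\to\mathsf{Ref}\,\mathsf{Pos})$ receives the harmless result type $\mathsf{Ref}\,\mathsf{Nat}\sqcap\mathsf{Ref}\,\mathsf{Pos}=\mathsf{Ref}\,\mathsf{Pos}$.

**Ghosts as predicates.** Consider an interface that issues and redeems tickets:
$$\exists c.\ \big(1\to\{y\mid y\ne c\}\big)\times\big(\{x\mid x\neq c\}\to 1\big).$$
A client knows only that $c$ differs from each ticket it was issued, so it may redeem exactly those tickets. The ghost acts as an abstract predicate. If tickets are machine configurations, and presenting one yields the next, the client can present exactly the reachable configurations. This is the source of undecidability.

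**Scope.** We study safety rather than termination, and failure cannot be caught. Types are monomorphic, and they cannot recurse through a function type. Our completeness proof uses continuations and choice in the environment, so a language with fewer effects may validate more subtypings.

## 3 Declarative System

We work in continuation-passing style and use Zeilberger's [2009a] pattern-based presentation of focusing.

### 3.1 Types

A value consists of a first-order part, its *pattern*, and finitely many continuations. A *shape* $S$ is a set of patterns, each $p\in S$ carrying a finite list of component shapes $S_1(p),\dots,S_k(p)$. Every shape has a finite *depth*, greater than the depths of its components. Patterns of different shapes are regarded as different.

A *type* $T$ of shape $S$ assigns to each $p\in S$ a set $T(p)$ of *cases*. A case is a tuple $r=(r_1,\dots,r_k)$, where $r_j$ is a type of shape $S_j(p)$. Informally, a value with pattern $p$ has type $T$ if, for some $r\in T(p)$, its $j$th continuation accepts $r_j$ for every $j$. When $k=0$, the set $T(p)$ just records whether $p$ is allowed.

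Consider all the sets $T'(p)$, where $T'$ is $T$ or occurs hereditarily in its cases. We call $T$

- *value-determined* if each has at most one element;
- *bounded* if their sizes have a common finite bound;
- *finitary* if each is finite.

Unions are pointwise. The cases of $T\wedge U$ at $p$ are the tuples $(r_j\cup s_j)_j$ with $r\in T(p)$ and $s\in U(p)$. Products pair patterns and concatenate cases. The type $\neg T$ has one pattern $\star$ and one case $(T)$. Finally, $A\to B$ abbreviates $\neg(A\times\neg B)$.

**Indexed types.** Fix an index structure $\mathfrak A$ with equality and finitely many nonempty sorts, including the Booleans. Elements of finite sorts are named by constants. *Indexed types* are
$$P,Q\ ::=\ \langle\, \bar x\mid\exists\bar a.\,\phi\ ;\ P_1,\dots,P_k\,\rangle .$$
Here $\bar x$ are run-time data, which may have any sorts, $\bar a$ are ghosts, and $\phi$ is quantifier-free. Both $\bar x$ and $\bar a$ scope over $\phi$ and the $P_j$. Patterns are tuples $\bar d$ of values for $\bar x$, and
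$$P(\bar d)=\{(P_1[\bar d,\bar c],\dots,P_k[\bar d,\bar c]) : \mathfrak A\models\phi[\bar d,\bar c]\}.$$
Universal quantifiers and guards are existentials and assertions under a negation. An indexed type without ghosts is value-determined. One whose ghosts have finite sorts is bounded.

### 3.2 Programs

Continuations $v,w$ and commands $e$ are
$$\begin{aligned}
v,w\ &::=\ f\ \mid\ \mathsf{rec}\,f.\{p(\bar g)\Rightarrow e_p\}_{p\in S}\\
e\ &::=\ \mathsf{halt}\mid\mathsf{fail}\mid v(p;\bar w)\mid e\oplus e\mid\mathsf{new}\ \ell:=v\ \mathsf{in}\ e\mid \ell:=v;e\mid\mathsf{let}\ f={!\ell}\ \mathsf{in}\ e .
\end{aligned}$$
Terms are well-founded trees with finitely many free variables. Variables and locations carry shapes, and all terms respect shapes. An abstraction has a branch for every pattern, which accounts for all computation on first-order data. We omit $\mathsf{rec}\,f$ when $f$ is unused, and we omit branches equal to $\mathsf{halt}$. A term is *store-free* if it does not use the last three constructs.

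Commands, including open ones, reduce by
$$K(p;\bar w)\to e_p[K/f,\bar w/\bar g]\qquad\qquad e_1\oplus e_2\to e_i\quad(i=1,2),$$
where $K=\mathsf{rec}\,f.\{p(\bar g)\Rightarrow e_p\}_p$. A state $(\mu,e)$ pairs a command with a finite store of continuations. The three store commands allocate, update and read it as usual. A state is *safe* if no run from it reaches $\mathsf{fail}$.

### 3.3 Subtyping and typing

Contexts contain entries $f:\neg T$, for which we write $\Gamma(f)=T$, and entries $\ell:\mathsf{ref}\,T$. We write $\bar g:\neg r$ for $g_1:\neg r_1,\dots,g_k:\neg r_k$.

$$\frac{\forall p\ \ \forall r\in T(p)\ \ \exists s\in U(p)\ \ \forall j.\ \ s_j\le r_j}{T\le U}\ \text{(Sub)}\qquad\frac{T\le\Gamma(f)}{\Gamma\vdash f:\neg T}\ \text{(Var)}$$

$$\frac{T\le U\qquad\forall p\ \ \forall r\in U(p).\ \ \Gamma,f:\neg U,\bar g:\neg r\vdash e_p}{\Gamma\vdash\mathsf{rec}\,f.\{p(\bar g)\Rightarrow e_p\}_p:\neg T}\ \text{(Abs)}$$

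$$\frac{\Gamma\vdash v:\neg T\quad r\in T(p)\quad\Gamma\vdash\bar w:\neg r}{\Gamma\vdash v(p;\bar w)}\ \text{(Call)}\qquad\frac{}{\Gamma\vdash\mathsf{halt}}\qquad\frac{\Gamma\vdash e_1\quad\Gamma\vdash e_2}{\Gamma\vdash e_1\oplus e_2}$$

$$\frac{\Gamma\vdash v:\neg T\quad\Gamma,\ell:\mathsf{ref}\,T\vdash e}{\Gamma\vdash\mathsf{new}\ \ell:=v\ \mathsf{in}\ e}\qquad\frac{(\ell:\mathsf{ref}\,T)\in\Gamma\quad\Gamma\vdash v:\neg T\quad\Gamma\vdash e}{\Gamma\vdash\ell:=v;e}$$

$$\frac{(\ell:\mathsf{ref}\,T)\in\Gamma\quad\Gamma,f:\neg T\vdash e}{\Gamma\vdash\mathsf{let}\ f={!\ell}\ \mathsf{in}\ e}$$

There is no rule for $\mathsf{fail}$, so it can appear only in branches that the types exclude. Rule (Call) is the focusing step: it picks one case.

This is the idealized form of a focused system. It tracks the whole first-order part of each value, witnesses may depend arbitrarily on the indexes in scope, and intermediate types need not be definable. Our completeness results concern this system. Practical systems, including that of Economou et al., make further approximations.

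**Lemma 3.1 (Basic Properties).**

1. The relation $\le$ is a preorder containing pointwise inclusion.
2. If $\Gamma\vdash v:\neg U$ and $T\le U$, then $\Gamma\vdash v:\neg T$.
3. Typing is preserved by weakening and by substitution of well-typed continuations.
4. $\Gamma\vdash f(p;\bar w)$ iff $\Gamma\vdash\bar w:\neg r$ for some $r\in\Gamma(f)(p)$. For a non-recursive abstraction, $\Gamma\vdash\{p(\bar g)\Rightarrow e_p\}_p:\neg T$ iff $\Gamma,\bar g:\neg r\vdash e_p$ for all $p$ and $r\in T(p)$.
5. Let $\Sigma$ contain only locations. Write $\Sigma\vdash\mu$ if $\mu$ has the same locations and $\Sigma\vdash\mu(\ell):\neg T$ for each $(\ell:\mathsf{ref}\,T)\in\Sigma$. If $\Sigma\vdash\mu$ and $\Sigma\vdash e$, then $(\mu,e)$ is safe.

### 3.4 Robust safety

Let $\Gamma$ contain no locations. An *environment* for $\Gamma$ consists of a store $\Sigma\vdash\mu$ and a substitution $\theta$ with $\Sigma\vdash\theta(f):\neg\Gamma(f)$ for all $f$. A command is *robustly safe*, written $\Gamma\models e$, if $(\mu,e[\theta])$ is safe for every environment for $\Gamma$.

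*Safe substitutability* says that any producer of $T$ may be connected to any consumer of $U$:
$$T\sqsubseteq U\quad\text{iff}\quad f:\neg\neg T,\ k:\neg U\ \models\ f(\star;k).$$

## 4 Saturation and Type Soundness

A *bundle* $X$ is a nonempty set of types of one shape. A *cover* of $X$ at $p$ is a set $R\subseteq\bigcup_{T\in X}T(p)$ that meets $T(p)$ for every $T\in X$. Each projection $R_j=\{r_j:r\in R\}$ is then a bundle. Define the *saturation* of $X$ by induction on depth:
$$X^\sharp(p)=\{R^\sharp: R\text{ is a cover of }X\text{ at }p\},\qquad R^\sharp=(R_1^\sharp,\dots,R_k^\sharp).$$
Write $T^\sharp$ for $\{T\}^\sharp$, and extend $\sharp$ to contexts pointwise. The cases of $T^\sharp$ come from the nonempty sets of cases of $T$. In particular, by induction on depth, $T^\sharp=T$ when $T$ is value-determined.

Given contexts $(\Gamma_i)_{i\in I}$ with the same variables and locations, let $\Gamma_I^\sharp$ assign to each of these the saturation of the bundle of its types in the $\Gamma_i$.

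**Lemma 4.1 (Merging).** Let $I$ be nonempty.

1. If $T_i\le U_i$ for all $i\in I$, then $\{T_i\}_i^\sharp\le\{U_i\}_i^\sharp$.
2. If $\Gamma_i\vdash v:\neg T_i$ for all $i\in I$, then $\Gamma_I^\sharp\vdash v:\neg\{T_i\}_i^\sharp$.
3. If $\Gamma_i\vdash e$ for all $i\in I$, then $\Gamma_I^\sharp\vdash e$.

Taking $I$ to be a singleton shows that $\Gamma\vdash e$ implies $\Gamma^\sharp\vdash e$. Saturation therefore loses no programs. The same observation, applied to the environment, gives soundness.

**Theorem 4.2 (Soundness of Saturation).** If $\Gamma^\sharp\vdash e$, then $\Gamma\models e$. If $T^\sharp\le U^\sharp$, then $T\sqsubseteq U$.

## 5 Completeness

### 5.1 Typing

For store-free $e$, define "$e$ *violates* $\Gamma$" inductively by two rules.

- **(V1)** $e\to^*\mathsf{fail}$.
- **(V2)** $e\to^*f(p;\bar w)$, and for every $r\in\Gamma(f)(p)$ there are an index $j$, a pattern $q$ and a case $s\in r_j(q)$ such that $w_j(q;\bar h)$ violates $\Gamma,\bar h:\neg s$, with $\bar h$ fresh.

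**Lemma 5.1 (Expansion).** If a store-free $e$ does not violate $\Gamma$, then $\Gamma\vdash e$.

A violation is a tree that refutes every case separately, whereas a failure is a single run. In general the tree cannot be turned into a run, as our opening example shows. At saturated finitary types it can.

**Lemma 5.2 (Counterexamples).** If $\Gamma$ is finitary and a store-free $e$ violates $\Gamma^\sharp$, then there is a substitution $\theta$ with $\vdash\theta(f):\neg\Gamma(f)$ for all $f$ and $e[\theta]\to^*\mathsf{fail}$. Each $\theta(f)$ is store-free, non-recursive, and finite apart from its $\mathsf{halt}$ branches.

To treat arbitrary types, let $D$ be a finite set of patterns. Define $(T|D)(p)=\{(r_j|D)_j:r\in T(p)\}$ for $p\in D$, and $(T|D)(p)=\emptyset$ otherwise. Let $e^D$ be $e$ with every call whose pattern lies outside $D$ replaced by $\mathsf{halt}$.

**Theorem 5.3 (Completeness).** Let $e$ be store-free.

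1. If $\Gamma$ is finitary, then $\Gamma\models e$ iff $\Gamma^\sharp\vdash e$.
2. For any $\Gamma$, we have $\Gamma\models e$ iff $(\Gamma|D)^\sharp\vdash e^D$ for every finite $D$.

**Corollary 5.4 (Exact Subtyping).**

1. For value-determined types, $T\sqsubseteq U$ iff $T\le U$.
2. For finitary types, $T\sqsubseteq U$ iff $T^\sharp\le U^\sharp$.
3. For all types, $T\sqsubseteq U$ iff $(T|D)^\sharp\le(U|D)^\sharp$ for every finite $D$.

Part (2) needs its hypothesis. Part (3) gives $(1\to\mathbb N)\sqsubseteq\bigcup_m(1\to\{0,\dots,m\})$, but no nonempty set of witnesses $m$ admits every natural number.

### 5.2 The missing law

Define the joint of two types of one shape by
$$(A\sqcap B)(p)=\{(r_j\sqcap s_j)_j: r\in A(p),\ s\in B(p)\}.$$
On indexed types, this concatenates the ghosts and conjoins the formulas at every level.

**Lemma 5.5 (Flattening).** For nonempty families of bundles $X_i$ and of types $A_i,B_i$,
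$$\{X_i^\sharp\}_i^\sharp=\Big(\bigcup_iX_i\Big)^\sharp\qquad\text{and}\qquad\{A_i\sqcap B_i\}_i^\sharp=\big(\{A_i\}_i\cup\{B_i\}_i\big)^\sharp .$$
In particular, $T^{\sharp\sharp}=T^\sharp$ and $(A\sqcap B)^\sharp=\{A,B\}^\sharp$.

Let $\preceq$ be the least transitive relation that is closed under rule (Sub) and contains every instance of
$$A\sqcap B\ \preceq\ A\cup B.$$

**Theorem 5.6 (Axiomatization).** If $T\preceq U$, then $T\sqsubseteq U$. For bounded $T$ and $U$, the converse holds.

### 5.3 Abstract refinements

Abstract refinements [Vazou et al. 2013] quantify over predicates. Let $P[\pi]$ be a ghost-free indexed type in which the predicate variable $\pi$ occurs *conjunctively*: only in top-level conjuncts $\psi\supset\pi(\bar t)$ of its formulas, with $\pi$ not in $\psi$. Let $\exists\pi.P$ be the union of the $P[\pi]$ over all predicates.

**Proposition 5.7 (Predicates Are Saturated Ghosts).** Let $P^\circ$ be the indexed type $\exists b,\bar c.\ P[\lambda\bar y.\ b\vee\bar y\ne\bar c]$, where $b$ is Boolean. Then $(P^\circ)^\sharp=\exists\pi.P=(\exists\pi.P)^\sharp$. Hence $P^\circ$ and $\exists\pi.P$ are safely substitutable for each other.

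Thus DML already expresses these abstract refinements, up to safe substitutability. It lacks only the rule for introducing them.

## 6 Algorithmic System

In this section all ghosts have finite sorts. *Normal programs* are
$$e::=\mathsf{halt}\mid\mathsf{fail}\mid e\oplus e\mid\mathsf{if}\ \phi\ \mathsf{then}\ e\ \mathsf{else}\ e\mid f(\bar t;\bar v)\qquad\qquad v::=f\mid\lambda(\bar x;\bar g).e,$$
where $\phi$ is quantifier-free and $\bar t$ are index terms. They denote terms of Section 3.2: expand each $\lambda$ into one branch per value of $\bar x$, and evaluate the index terms and conditions.

Let $X$ be a nonempty list of indexed types $\langle\bar x\mid\exists\bar a^i.\phi^i;P^i_1,\dots,P^i_k\rangle$ of one shape. A *selection* of $X$ is a set $R$ of pairs $(i,\bar c)$, where $\bar c$ is a tuple of values for $\bar a^i$, such that every $i$ occurs. The set $\mathrm{sel}\,X$ of selections is finite. Let $\mathrm{ok}_R(\bar x)$ be the conjunction of the selected formulas $\phi^i[\bar c]$, and let $R_j(\bar x)$ list the selected components $P^i_j[\bar c]$.

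With $\mathcal X$ mapping variables to such lists, generate constraints as follows, renaming bound variables apart:
$$\begin{aligned}
\mathrm{Sub}(X,Y)&=\forall\bar x\bigwedge_{R\in\mathrm{sel}\,X}\Big(\mathrm{ok}_R\supset\bigvee_{Z\in\mathrm{sel}\,Y}\big(\mathrm{ok}_Z\wedge\bigwedge_j\mathrm{Sub}(Z_j,R_j)\big)\Big)\\
\mathrm{Val}(\mathcal X,f,X)&=\mathrm{Sub}(X,\mathcal X(f))\\
\mathrm{Val}(\mathcal X,\lambda(\bar x;\bar g).e,X)&=\forall\bar x\bigwedge_{R\in\mathrm{sel}\,X}\big(\mathrm{ok}_R\supset\mathrm{Cmd}(\mathcal X[g_j\mapsto R_j]_j,\,e)\big)\\
\mathrm{Cmd}(\mathcal X,f(\bar t;\bar v))&=\bigvee_{R\in\mathrm{sel}\,\mathcal X(f)}\big(\mathrm{ok}_R(\bar t)\wedge\bigwedge_j\mathrm{Val}(\mathcal X,v_j,R_j(\bar t))\big).
\end{aligned}$$
The constraint $\mathrm{Cmd}$ is true for $\mathsf{halt}$, false for $\mathsf{fail}$, and a conjunction for $\oplus$. For a conditional it is $(\phi\supset\mathrm{Cmd}(\mathcal X,e_1))\wedge(\neg\phi\supset\mathrm{Cmd}(\mathcal X,e_2))$.

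## 7 Algorithmic Metatheory

### 7.1 Decidability

**Lemma 7.1 (Constraints Are Exact).** Under any assignment to the free data variables:

1. $\mathrm{Sub}(X,Y)$ holds iff $X^\sharp\le Y^\sharp$.
2. $\mathrm{Val}(\mathcal X,v,X)$ holds iff $\mathcal X^\sharp\vdash v:\neg X^\sharp$.
3. $\mathrm{Cmd}(\mathcal X,e)$ holds iff $\mathcal X^\sharp\vdash e$.

**Theorem 7.2 (Finite Ghosts).** For closed indexed types whose ghosts have finite sorts, $P\sqsubseteq Q$ reduces effectively to the validity in $\mathfrak A$ of one quantifier-free formula. So does $\Gamma\models e$ for a normal program $e$.

When all shapes are hereditarily finite, each shape has finitely many types. Exhaustive search and Theorem 5.3 then decide robust safety for all store-free programs, including recursive ones.

### 7.2 Undecidability

**Theorem 7.3 (Infinite Ghosts).** Let $\mathbb A$ be an infinite sort. From a two-counter machine one can compute closed indexed types $P,Q$, using only Booleans and equality on $\mathbb A$, such that $P\sqsubseteq Q$ iff the machine does not halt. The equivalence also holds if environments may use no choice, recursion or store. Over linear integer arithmetic, a single ghost variable in $P$ and none in $Q$ suffice.

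So no sound, recursively enumerable system of rules is complete for such types.

**Corollary 7.4 (Dichotomy).** Suppose quantifier-free validity in $\mathfrak A$ is decidable, and let $\mathcal G$ be a set of sorts containing the Booleans. Safe substitutability between closed indexed types with ghost sorts in $\mathcal G$ is decidable iff every sort in $\mathcal G$ is finite.

## 8 Related Work

**Focusing and effects.** The closest work is Zeilberger's [2009a, 2009b]. Patterns with sets of cases, the relation $\le$, and the reading of subtyping as absence of counterexamples come from it. We contribute saturation, its exactness, and its consequences. Value-determinedness is due to Economou et al. [2023]. Acay and Pfenning [2017] conjecture that matching several types at once might recover distributivity for session types, and note that a naive extension is unsafe. Covers are a safe form of that idea in our non-linear setting.

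**Precise subtyping.** Ligatti et al. [2017] study completeness of subtyping with respect to safety for iso-recursive types. Dezani-Ciancaglini and Ghilezan [2014] prove it for intersections and unions in a concurrent λ-calculus. Vouillon [2004] gives a subtyping for unions that is complete with respect to a class of calculi. Set-theoretic subtyping [Frisch et al. 2008] validates unrestricted distributivity, so it is a different relation from ours. Das and Pfenning [2020] obtain undecidability for refined session types from recursive types and arithmetic. The first part of Theorem 7.3 uses neither.

**Complete refinement typing.** Unno et al. [2013] obtain relative completeness for higher-order program verification by adding ghost parameters. Nguyen and Van Horn [2015] construct relatively complete counterexamples by higher-order symbolic execution. Riba and Donadille [2026] prove completeness for Scott-open specifications of pure programs. Our problem is that an effectful environment can learn about the witnesses hidden in its interface.

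**Proof techniques.** Lemma 5.1 adapts the subject expansion argument for intersection types [Barendregt et al. 1983]. Simulating by sets of states recalls the forward-backward simulations of Lynch and Vaandrager [1995]. Discarding refuted candidates one at a time is the idea behind Houdini [Flanagan and Leino 2001] and liquid type inference. In Lemma 5.2, the counterexample performs that elimination at run time.

## 9 Conclusion and Future Work

Under control and nondeterminism, focused subtyping at finitary types lacks exactly one thing: the freedom to choose several witnesses. Value-determined types never need that freedom. Finite ghosts can be given it while keeping quantifier-free constraints. Ghosts of an infinite run-time sort put safe substitutability beyond every algorithm.

We have not characterized safe substitutability for languages with references but no first-class control, where a call returns at most once. Polymorphism, general recursive types, and the exact complexity of the decidable case also remain open here.

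## A Properties of the Declarative System

**Proof of Lemma 3.1.**

1. By induction on depth. For $T\le U\le V$, a case $r\in T(p)$ yields $s\in U(p)$ and then $t\in V(p)$ with $t_j\le s_j\le r_j$. For inclusion, and hence reflexivity, take $s=r$.
2. Compose with the subtyping premise of (Var) or (Abs).
3. By induction on the term. The variable case of substitution is part (2).
4. Both "if" directions use reflexivity. Conversely, suppose $T\le\Gamma(f)$, $r\in T(p)$ and $\Gamma\vdash\bar w:\neg r$. There is $s\in\Gamma(f)(p)$ with all $s_j\le r_j$, so $\Gamma\vdash\bar w:\neg s$ by (2). For an abstraction checked at $U\ge T$ and a case $r\in T(p)$, take $s\in U(p)$ with all $s_j\le r_j$. Then $\bar g:\neg r\vdash\bar g:\neg s$, and (3) applies.
5. Since $\mathsf{fail}$ is not typable, it suffices to prove preservation. Suppose $K(p;\bar w)$ is typed using $r\in T(p)$, with $K$ checked at $U\ge T$. Take $s\in U(p)$ with all $s_j\le r_j$. Then $K:\neg U$ and $\bar w:\neg s$, so substitution types the reduct. Choice is immediate. Allocation extends $\Sigma$, assignment preserves $\Sigma\vdash\mu$, and reading uses substitution. ∎

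## B Properties of Saturation

**Proof of Lemma 4.1.** For a cover $R$ of $\{T_i\}_i$ at $p$, put $J=\{(i,r):r\in R\cap T_i(p)\}$. The projections from $J$ to $I$ and to $R$ are both onto.

We prove (1) by induction on depth. Given $R$, choose for each $(i,r)\in J$ a case $s^{i,r}\in U_i(p)$ with $s^{i,r}_j\le r_j$ for all $j$. These cases form a cover $Z$ of $\{U_i\}_i$. The induction hypothesis, with index set $J$, gives $Z_j^\sharp\le R_j^\sharp$.

We prove (2) and (3) by mutual induction on the term, for all index sets at once.

- **Variable.** Use (1).
- **Abstraction.** Derivation $i$ checks it at some $U_i\ge T_i$. Put $U=\{U_i\}_i^\sharp$, so that $\{T_i\}_i^\sharp\le U$ by (1). A case of $U$ at $p$ is $R^\sharp$ for a cover $R$ of $\{U_i\}_i$. Form $J$ for this cover. For each $(i,r)\in J$ we have $\Gamma_i,f:\neg U_i,\bar g:\neg r\vdash e_p$. Both projections are onto, so merging over $J$ gives $\Gamma_I^\sharp,f:\neg U,\bar g:\neg R^\sharp\vdash e_p$.
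- **Call.** Derivation $i$ uses $v:\neg T_i$ and $r^i\in T_i(p)$. The set $R=\{r^i\}_i$ covers $\{T_i\}_i$. By induction, $v:\neg\{T_i\}_i^\sharp$ and $\bar w:\neg R^\sharp$. Apply (Call).
- **Store commands.** If derivation $i$ gives the cell the type $T_i$, give it $\{T_i\}_i^\sharp$ and merge each premise.
- **Other commands.** Halting and choice are immediate. The case $\mathsf{fail}$ cannot arise, since $I\neq\emptyset$. ∎

**Proof of Theorem 4.2.** Given an environment for $\Gamma$, merging with a singleton index set gives $\Sigma^\sharp\vdash\mu$ and $\Sigma^\sharp\vdash\theta(f):\neg\Gamma(f)^\sharp$. By substitution $\Sigma^\sharp\vdash e[\theta]$, so the state is safe.

For subtyping, note that $(\neg T)^\sharp=\neg(T^\sharp)$. By Lemma 3.1(4),
$$(f:\neg\neg T,\ k:\neg U)^\sharp\vdash f(\star;k)\quad\text{iff}\quad T^\sharp\le U^\sharp.\tag{$*$}$$
The second claim follows from the first. ∎

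**Proof of Lemma 5.5.** Both parts are by induction on depth. Fix a pattern $p$.

The covers of $\{X_i^\sharp\}_i$ are the sets $\{R^\sharp:R\in\mathcal R\}$, where each member of $\mathcal R$ covers some $X_i$ and each $X_i$ is covered by some member. By induction, the case determined by such a cover is $(\bigcup\mathcal R)^\sharp$. The sets $\bigcup\mathcal R$ are exactly the covers of $\bigcup_iX_i$: given such a cover, intersect it with the set of cases of each $X_i$.

The covers of $\{A_i\sqcap B_i\}_i$ are the sets $\{(r_j\sqcap s_j)_j:(r,s)\in W\}$, where $W\subseteq\bigcup_iA_i(p)\times B_i(p)$ meets each product. By induction, the resulting case is $R^\sharp$, where $R$ collects both coordinates of the pairs in $W$. These sets $R$ are exactly the covers of $\{A_i\}_i\cup\{B_i\}_i$: given $R$, take $W=\bigcup_i(R\cap A_i(p))\times(R\cap B_i(p))$. ∎

## C Completeness

### C.1 Expansion

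All terms in this subsection and the next are store-free. Write $\Gamma\Vdash e$ if $e$ does not violate $\Gamma$. Define the *best type* of $v$ by
$$B_\Gamma(v)(p)=\{r:\ \Gamma,\bar g:\neg r\Vdash v(p;\bar g)\},$$
and write $\Gamma\Vdash v:\neg T$ if $T\subseteq B_\Gamma(v)$ pointwise.

By complementing (V1) and (V2), $\Vdash$ is the greatest relation such that $\Gamma\Vdash e$ implies:

- $e\not\to^*\mathsf{fail}$; and
- whenever $e\to^*f(p;\bar w)$, some $r\in\Gamma(f)(p)$ satisfies $\Gamma,\bar h:\neg s\Vdash w_j(q;\bar h)$ for all $j$, $q$ and $s\in r_j(q)$. That is, $\Gamma\Vdash\bar w:\neg r$.

The relation is preserved by reduction. By induction on violations, it depends only on the types of the free variables of $e$. Hence extending $\Gamma$ does not change $B_\Gamma(v)$.

**Lemma C.1 (Abstraction).** If the free variables of $\bar v$ lie in $\Gamma$ and $\Gamma\Vdash e[\bar v/\bar f]$, then $\Gamma,\bar f:\neg B_\Gamma(\bar v)\Vdash e$.

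*Proof.* By induction on the greatest depth of the shapes of $\bar f$; the empty list is trivial. Write $e'$ for $e[\bar v/\bar f]$, and likewise for continuations. We show that the pairs $\big((\Delta,\bar f:\neg B_\Gamma(\bar v)),\,e\big)$ with $\Delta\supseteq\Gamma$ and $\Delta\Vdash e'$ form a relation satisfying the two conditions above.

If $e\to^*\mathsf{fail}$, then $e'\to^*\mathsf{fail}$, which is impossible. Suppose $e\to^*k(p;\bar w)$. It suffices to find a case $r$ of the type of $k$ at $p$ with $\Delta\Vdash\bar w'\!:\neg r$, because the required pairs for $w_j(q;\bar h)$ then lie in our relation.

- If $k$ is not among $\bar f$, then $e'\to^*k(p;\bar w')$, and $\Delta\Vdash e'$ supplies $r$.
- If $k=f_i$, then $\Delta\Vdash v_i(p;\bar w')$. This command is $v_i(p;\bar g)[\bar w'/\bar g]$, and the shapes of $\bar g$ have smaller depth than that of $f_i$. By induction, $\Delta,\bar g:\neg r\Vdash v_i(p;\bar g)$, where $r_j=B_\Delta(w_j')$. So $r\in B_\Gamma(v_i)(p)$ and $\Delta\Vdash\bar w'\!:\neg r$. ∎

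**Proof of Lemma 5.1.** First, $\Gamma\Vdash f:\neg T$ implies $T\le\Gamma(f)$, by induction on depth. Indeed, for $r\in T(p)$ we have $\Gamma,\bar g:\neg r\Vdash f(p;\bar g)$. So some $s\in\Gamma(f)(p)$ satisfies $\Gamma,\bar g:\neg r\Vdash g_j:\neg s_j$ for all $j$, and hence $s_j\le r_j$.

We now show by induction on terms that $\Vdash$ implies $\vdash$, for both commands and continuations.

- **Variable.** This was just shown.
- **Abstraction $K$.** Use (Abs) with $U=B_\Gamma(K)\supseteq T$. For $r\in U(p)$, reducing $K(p;\bar g)$ gives $\Gamma,\bar g:\neg r\Vdash e_p[K/f]$. Lemma C.1 gives $\Gamma,\bar g:\neg r,f:\neg U\Vdash e_p$. Apply the induction hypothesis.
- **Call $v(p;\bar w)$.** By Lemma C.1, the tuple $r=(B_\Gamma(w_j))_j$ lies in $B_\Gamma(v)(p)$. By induction, $\Gamma\vdash v:\neg B_\Gamma(v)$ and $\Gamma\vdash\bar w:\neg r$.
- **Other commands.** Halting is typable, $\mathsf{fail}$ violates every context, and choice follows from preservation under reduction. ∎

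### C.2 Counterexamples

*Tests* are the finite terms
$$b\ ::=\ \square\ \mid\ g(q;\langle C_1\rangle,\dots,\langle C_m\rangle),$$
where $\square$ is a hole and each $C_l$ is a finite set of *clauses* $p(\bar g)\Rightarrow b$. The abstraction $\langle C\rangle$ has, as its branch at $p$, the choice among $\mathsf{halt}$ and the bodies of the clauses for $p$. We write $C[e]$ for filling every hole with $e$, without capturing variables.

Write $\Gamma\vdash C:\neg T$ for $\Gamma\vdash\langle C\rangle:\neg T$. By Lemma 3.1(4), this can be checked clause by clause, so it is preserved by unions of clause sets. We use two facts about holes.

- **(H1)** If $\Gamma\vdash C[\mathsf{halt}]:\neg T$ and $\Gamma\vdash e$, then $\Gamma\vdash C[e]:\neg T$. This follows by weakening.
- **(H2)** If $\Gamma\vdash C[\mathsf{fail}]:\neg T$, then $\Gamma\vdash C[e]:\neg T$ for every $e$. This holds because the derivation never reaches a hole.

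A closed continuation $v$ *offers* a closed, hole-free clause set if $v(p;\bar w)\to^*b[\bar w/\bar g]$ for each clause $p(\bar g)\Rightarrow b$ in it and all closed $\bar w$. In particular, $\langle C\rangle$ offers $C$.

**Lemma C.2 (Elimination).** Let $\mathcal X$ assign to each variable $f$ a finite bundle $X_f$ of finitary types, and suppose $e$ violates $\mathcal X^\sharp$. Then there are closed clause sets $C_f$ and a *culprit*, either the program or a pair $(f^*,T^*)$ with $T^*\in X_{f^*}$, such that:

1. $\vdash C_f[\mathsf{halt}]:\neg T$ for all $f$ and all $T\in X_f$.
2. If the culprit is the program, there are no holes. Otherwise holes occur only in $C_{f^*}$, and $\vdash C_{f^*}[\mathsf{fail}]:\neg T^*$.
3. Let $o$ be a closed command, and let $\theta$ be a closed substitution such that each $\theta(f)$ offers $C_f[o]$. Then $e[\theta]\to^*\mathsf{fail}$ if the culprit is the program, and $e[\theta]\to^*o$ otherwise.

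*Proof.* By induction on the violation. For (V1), take all $C_f$ empty and blame the program. For (V2), suppose $e\to^*f(p;\bar w)$. Fix fresh variables $\bar g$ for the components of $p$.

*Construction.* We build sets $R^0\supsetneq R^1\supsetneq\dots\supsetneq R^n$, starting from the finite set $R^0=\bigcup_{T\in X_f}T(p)$. Stage $i$ also defines a test $b_i$ with free variables among $\bar g$.

**(a)** If $R^i$ does not cover $X_f$, choose $T^*\in X_f$ with $R^i\cap T^*(p)=\emptyset$. Put $b_i=\square$ and stop, with culprit $(f,T^*)$.

Otherwise $(R^i)^\sharp$ is a case of $X_f^\sharp$. Rule (V2) supplies $j$, $q$ and a cover $Z$ of $R^i_j$ at $q$ such that $w_j(q;\bar h)$ violates $(\mathcal X,h_1\mapsto Z_1,\dots,h_m\mapsto Z_m)^\sharp$. Each $Z_l$ is a finite bundle of finitary types. The induction hypothesis therefore gives a culprit and clause sets $C^i_k$, where $k$ ranges over the variables of $\mathcal X$ and $\bar h$. There are two possibilities.

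**(b)** That culprit is the program or belongs to a variable of $\mathcal X$. Put $b_i=g_j(q;\langle C^i_{h_1}\rangle,\dots,\langle C^i_{h_m}\rangle)$, which has no holes, and stop with the same culprit.

**(c)** That culprit is $(h_l,U)$. Choose $s^i\in Z$ with $s^i_l=U$, and then $r^i\in R^i$ with $s^i\in r^i_j(q)$. Continue with $R^{i+1}=R^i\setminus\{r^i\}$, and put
$$b_i=g_j\big(q;\langle C^i_{h_1}[b_{i+1}]\rangle,\dots,\langle C^i_{h_m}[b_{i+1}]\rangle\big).$$

The process stops because $R^0$ is finite. For each variable $k$ of $\mathcal X$, let $C_k$ be the union of the sets $C^i_k$. Add the clause $p(\bar g)\Rightarrow b_0$ to $C_f$.

*Typing.* We claim that for every stage $i$:

- (i) $\bar g:\neg r\vdash b_i[\mathsf{halt}]$ for all $r\in R^i$;
- (ii) if the process stops by (a), then $\bar g:\neg r\vdash b_i[\mathsf{fail}]$ for all $r\in R^i\cap T^*(p)$.

We argue by downward induction on $i$. At a stage (a), claim (i) is trivial and (ii) is vacuous.

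At a stage (b) or (c), the set $Z$ meets $r_j(q)$ for every $r\in R^i$, since it covers $R^i_j$. Any $s\in Z\cap r_j(q)$ can be used in rule (Call), and part (1) of the outer induction hypothesis gives $\vdash C^i_{h_{l'}}[\mathsf{halt}]:\neg s_{l'}$ for all $l'$. This settles (b). For (c), both claims split into two cases.

- If $r\ne r^i$, then $r\in R^{i+1}$. The corresponding filling of $b_{i+1}$ is typable under $\bar g:\neg r$, so (H1) applies with any such $s$.
- If $r=r^i$, choose $s=s^i$. Only $C^i_{h_l}$ has holes, and $\vdash C^i_{h_l}[\mathsf{fail}]:\neg s^i_l$. So (H2) applies.

Claim (i) at $i=0$ types the new clause at every $T\in X_f$. The other clauses are typed by induction, which proves (1).

For (2), note that stages (c) contribute no holes to the sets $C^i_k$ with $k$ in $\mathcal X$. If the process stops by (a), all holes are in the new clause, which is handled by (ii). If it stops by (b), all holes come from the last stage's clause sets, which are handled by induction. In either case the hole-free clauses are handled by (1).

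*Execution.* Fix $o$ and $\theta$ as in (3), and define the closed commands $\hat b_i=b_i[o]\big[\bar w[\theta]/\bar g\big]$. Since $\theta(f)$ offers the new clause,
$$e[\theta]\to^*\theta(f)(p;\bar w[\theta])\to^*\hat b_0 .$$
At a stage (c), we have $\hat b_i=w_j(q;\bar h)[\theta']$, where $\theta'$ extends $\theta$ by $h_{l'}\mapsto\langle C^i_{h_{l'}}[\hat b_{i+1}]\rangle$. For $k$ in $\mathcal X$, the set $C^i_k$ is a hole-free subset of $C_k$. Thus $\theta'(k)$ offers $C^i_k[\hat b_{i+1}]$ for every $k$, and the induction hypothesis gives $\hat b_i\to^*\hat b_{i+1}$.

If the last stage is (a), then $\hat b_n=o$. If it is (b), extend $\theta$ by $h_{l'}\mapsto\langle C^n_{h_{l'}}\rangle$. The induction hypothesis shows that $\hat b_n$ reduces to $\mathsf{fail}$ or to $o$, as the culprit requires. ∎

**Proof of Lemma 5.2.** Apply Lemma C.2 with $X_f=\{\Gamma(f)\}$ and $o=\mathsf{fail}$. Put $\theta(f)=\langle C_f[\mathsf{fail}]\rangle$. Parts (1) and (2) give its typing, and part (3) gives the failing run. ∎

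### C.3 The characterization

**Proof of Theorem 5.3.** Part (1) combines Theorem 4.2 with Lemmas 5.1 and 5.2.

For part (2), induction on depth shows that $T\le U$ implies $T|D\le U|D$. It also shows that each shape has only finitely many types of the form $T|D$, so $\Gamma|D$ is finitary.

Induction on derivations shows that $\Delta\vdash e$ implies $\Delta|D\vdash e^D$, and likewise for continuations. In (Abs), every case of the restricted type is the restriction of an original case. In (Call), either $p\in D$ and we restrict the chosen case, or the call becomes $\mathsf{halt}$.

Suppose $(\Gamma|D)^\sharp\vdash e^D$ for all $D$, but some environment makes $e$ fail. Let $D$ contain the patterns called in that finite run. The operation $(-)^D$ commutes with substitution, so $(\mu^D,e^D[\theta^D])$ also fails. But $(\mu^D,\theta^D)$ is an environment for $\Gamma|D$, which contradicts Theorem 4.2.

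Conversely, suppose $(\Gamma|D)^\sharp\nvdash e^D$. Lemmas 5.1 and 5.2 give an environment $\theta$ for $\Gamma|D$, built from tests, with $e^D[\theta]\to^*\mathsf{fail}$.

Every pattern mentioned in these tests lies in $D$. In Lemma C.2, each $q$ does because a restricted type has a case there. Each $p$ does because all calls in the command under consideration have patterns in $D$, a property preserved by reduction and by passing to $w_j(q;\bar h)$.

Such tests remain typable when the restriction to $D$ is removed. This follows by induction on the test, using Lemma 3.1(4). At a clause for $p\in D$, every case $r$ restricts to a case that was checked. At a call, the chosen case is $s|D$ for an original case $s$, and we choose $s$.

So $\theta$ is an environment for $\Gamma$. Finally, $e^D[\theta]=(e[\theta])^D$, and its failing run executes none of the inserted $\mathsf{halt}$ commands. The run therefore lifts to $e[\theta]$. ∎

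**Proof of Corollary 5.4.** Apply Theorem 5.3 to $f(\star;k)$ and use $(*)$. For (1), use $T^\sharp=T$. For (3), note that adding the pattern $\star$ of $\neg T$ to $D$ changes neither $T|D$ nor $U|D$. ∎

**Proof of Theorem 5.6.** We first show that $T\preceq U$ implies $T^\sharp\le U^\sharp$, and hence $T\sqsubseteq U$.

- The relation $T^\sharp\le U^\sharp$ is transitive.
- It contains the new law, since $(A\sqcap B)^\sharp=\{A,B\}^\sharp$ and every cover of $\{A,B\}$ covers $\{A\cup B\}$.
- It is closed under (Sub). Suppose each $r\in T(p)$ has some $s(r)\in U(p)$ with $s(r)_j^\sharp\le r_j^\sharp$ for all $j$. For a cover $R$ of $\{T\}$, the set $Z=\{s(r):r\in R\}$ covers $\{U\}$. Merging over $R$ and then flattening gives $Z_j^\sharp\le R_j^\sharp$.

For the converse, note that $\preceq$ contains $\le$. By Corollary 5.4(2), it suffices to prove $T\preceq T^\sharp\preceq T$ for bounded $T$. We use induction on depth.

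For $T\preceq T^\sharp$, answer a case $r$ with $(r_j^\sharp)_j$.

For $T^\sharp\preceq T$, put $T_0=T$ and $T_{n+1}=T_n\sqcap T_n$. These types are bounded, and the new law gives $T_{n+1}\preceq T_n$. Choose $n$ such that $2^n$ bounds all the sets $T(p)$.

Given a cover $R$ of $\{T\}$ at $p$, list its elements, with repetitions, in a sequence of length $2^n$. Taking componentwise joints along a balanced binary tree yields a case $t\in T_n(p)$. By Lemma 5.5, if $A^\sharp=X^\sharp$ and $B^\sharp=Y^\sharp$, then $(A\sqcap B)^\sharp=(X\cup Y)^\sharp$. Hence $t_j^\sharp=R_j^\sharp$, and the induction hypothesis gives $t_j\preceq R_j^\sharp$. By (Sub), $T^\sharp\preceq T_n\preceq T$. ∎

**Proof of Proposition 5.7.** Let $L$ be a nonempty set of predicates. A formula in which $\pi$ occurs conjunctively holds of every $\pi\in L$ iff it holds of $\bigcap L$. A bundle of ghost-free types has at most one cover at each pattern. So induction on depth gives $\{P[\pi]:\pi\in L\}^\sharp=P[\bigcap L]$. It follows that for any set $\Pi$ of predicates,
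$$\Big(\bigcup_{\pi\in\Pi}P[\pi]\Big)^\sharp=\bigcup_{\emptyset\ne L\subseteq\Pi}P\big[\textstyle\bigcap L\big].$$
Every predicate is an intersection of complements of singletons and the full predicate. The right side is therefore $\exists\pi.P$ for both choices of $\Pi$ in the statement. Theorem 4.2 gives substitutability in both directions. ∎

## D Algorithmic Metatheory

**Proof of Lemma 7.1.** Fix values for $\bar x$. A selection satisfying $\mathrm{ok}_R$ denotes a cover. Every cover arises in this way: select all pairs $(i,\bar c)$ whose formula holds and whose case lies in the cover. Part (1) follows by induction on depth, because the formula then transcribes (Sub). Parts (2) and (3) follow by induction on the program, because the formulas transcribe (Var) and Lemma 3.1(4). ∎

**Proof of Theorem 7.2.** The types are finitary. By Theorem 5.3, Corollary 5.4 and Lemma 7.1, the two properties are equivalent to $\mathrm{Sub}$ and $\mathrm{Cmd}$ on singleton lists. Every quantifier in these formulas is universal and occurs positively. Since sorts are nonempty, all of them can be moved to the front. ∎

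**Proof of Theorem 7.3.** A two-counter machine has finitely many states, including distinct states $\mathsf{start}$ and $\mathsf{stop}$. Each state other than $\mathsf{stop}$ has one instruction. It either increments a counter, or tests a counter for zero and decrements it if it is nonzero. Halting from $(\mathsf{start},0,0)$ is undecidable [Minsky 1967].

Encode states by tuples of Booleans. Let $x,y,c$ range over triples consisting of a state and two elements of $\mathbb A$. We read $z$ as zero and $(u,u')$ as a number and its successor. The formula $\mathrm{Step}(x,y,u,u')$ says that $x$ is not stopped, that $y$ has the next state prescribed by the instruction, that the other counter is copied, and that the instruction's counter $i$ satisfies:

- $x_i=u$ and $y_i=u'$, for an increment;
- $x_i=z=y_i$, for a successful zero test;
- $x_i\ne z$, $x_i=u'$ and $y_i=u$, for a decrement.

Define
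$$\begin{aligned}
P&=\langle z\mid\mathsf{true};P_1\rangle & Q&=\langle z\mid\exists a.\,\mathsf{true};Q_1\rangle\\
P_1&=\langle\ \mid\exists c.\,c\ne(\mathsf{start},z,z);P_2\rangle & Q_1&=\langle\ \mid\exists a^+,a^-.\,\mathsf{true};Q_2\rangle\\
P_2&=\langle x\mid x\ne c;P_3\rangle & Q_2&=\langle x\mid\mathsf{true};Q_3\rangle\\
P_3&=\langle y,u,u'\mid y\ne c\wedge\mathrm{state}(y)\ne\mathsf{stop}\rangle\quad & Q_3&=\langle y,u,u'\mid\mathrm{Step}\wedge\mathrm{Link}\rangle,
\end{aligned}$$
where $\mathrm{Link}$ is $u'\ne z\wedge(u=a\supset u'=a^+)\wedge(u'=a\supset u=a^-)$.

*Suppose the machine does not halt.* We show $P^\sharp\le Q^\sharp$, which suffices by Theorem 4.2.

Fix $z$, and answer the only case of $P^\sharp$ with the cover that uses every $a\in\mathbb A$. We must show $\{Q_1[a]\}_a^\sharp\le P_1^\sharp$. A cover of $\{Q_1[a]\}_a$ is given by a set $G$ of triples $(a,a^+,a^-)$ in which every $a$ occurs. Let $E$ be the set of pairs $(u,u')$ that satisfy $\mathrm{Link}$ for all triples in $G$.

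A triple with $a=u$ shows that $E$ is a partial function. A triple with $a=u'$ shows that it is injective. Its range omits $z$. Hence the maximal $E$-path $z=u_0,u_1,\dots$, finite or infinite, has no repetitions.

Let $H$ be the least set containing $(\mathsf{start},z,z)$ and closed under $\mathrm{Step}$ with $(u,u')\in E$. By induction, every element of $H$ has the form $(\kappa,u_m,u_n)$ for a reachable configuration $(\kappa,m,n)$. In particular, no element of $H$ is stopped.

Answer with the cover of $\{P_1\}$ that uses all $c\notin H$. This set is nonempty, and it excludes the initial configuration. It remains to show
$$\{P_2[c]:c\notin H\}^\sharp\ \le\ \{Q_2[\gamma]:\gamma\in G\}^\sharp .$$
These bundles consist of ghost-free types, so saturation conjoins their formulas. The left side allows exactly the $x\in H$, and the right side allows every $x$. For $x\in H$, the remaining premise says that $\mathrm{Step}(x,y,u,u')$ and $(u,u')\in E$ imply that $y\in H$ and $y$ is not stopped. This holds by the properties of $H$ above.

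*Suppose the machine halts.* Choose distinct elements $z=u_0,\dots,u_N$ of $\mathbb A$, where $N\ge1$ bounds the counters in the run. Encode the run as distinct configurations $x^0,\dots,x^n$. For $i<n$, choose a pattern $p_i=(x^{i+1},u_m,u_{m+1})$ with $\mathrm{Step}(x^i,x^{i+1},u_m,u_{m+1})$. Define
$$\begin{aligned}
e_n&=\mathsf{fail},\qquad e_i=g\big(x^i;\{p_i\Rightarrow e_{i+1}\}\big)\quad(i<n),\\
\theta(f)&=\big\{\star(k')\Rightarrow k'\big(z;\{()(g)\Rightarrow e_0\}\big)\big\},\\
\theta(k)&=\big\{z(f')\Rightarrow f'\big(();\{x^i(h)\Rightarrow h(p_i)\}_{i<n}\big)\big\}.
\end{aligned}$$
If $i<n$ and $x^i\ne c$, then $g:\neg P_2[c]\vdash e_i$. This follows by downward induction on $i$: the call is allowed, and its branch is checked only when $x^{i+1}\ne c$ and $i+1<n$. Hence $\vdash\theta(f):\neg\neg P$.

To type $\theta(k)$, given $a$, choose $a^+$ and $a^-$ to be its successor and predecessor in $u_0,\dots,u_N$. Choose arbitrarily where these do not exist. Every $p_i$ then satisfies $\mathrm{Link}$, so $\vdash\theta(k):\neg Q$.

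The command $\theta(f)(\star;\theta(k))$ runs through $e_0,\dots,e_n$ and fails. This environment uses no choice, recursion or store.

*Linear arithmetic.* Number the states $0,\dots,M-1$, and encode $(\kappa,m,n)$ by the integer $\kappa+M2^m3^n$. Drop $z$, $a$, $a^\pm$ and $\mathrm{Link}$. Replace $u,u'$ by run-time integers $w,w',t$.

Let $\mathrm{Step}$ be the disjunction, over transitions from $\kappa$ to $\kappa'$, of the formulas $x=\kappa+Mw\wedge y=\kappa'+Mw'\wedge\chi$. Writing $d\in\{2,3\}$ for the counter's prime, $\chi$ is

- $w'=dw$ for an increment;
- $w=dw'$ for a decrement;
- $w'=w\wedge 0<w-dt<d$ for a successful zero test.

In $P_1$, require $c$ to differ from the initial code. In $P_3$, express "not stopped" by $y\ne\mathsf{stop}+Mw'$. The only ghost is now the integer $c$.

If the machine does not halt, the first argument applies with $H$ the set of codes of reachable configurations. If it halts, the second applies with each $p_i$ recording the quotients of step $i$. ∎

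**Proof of Corollary 7.4.** If every sort in $\mathcal G$ is finite, apply Theorem 7.2. Otherwise apply Theorem 7.3 to an infinite sort in $\mathcal G$. ∎
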